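# Growing Warped Wavelet Trees: The Price of Not Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree of warped wavelet coefficients can be grown from the root, guided by the energies of the subtrees not yet explored. Without noise, this information suffices to find a near-best tree. We determine what it is worth in Gaussian noise. With $D$ coefficients of variance $1/n$, the minimax risk of all growing procedures over signals carried by a tree with $k\gtrsim\log D$ nodes is of exact order
$$\frac1n\Big(\frac{k^2D}{\log(eD/k)}\Big)^{1/3},$$
against $k/n$ for pruning. One procedure attains this order without knowing $k$, as soon as $k$ exceeds a power of $\log D$. On the approximation spaces $\mathcal A^\gamma\cap\mathcal B^s$ with $\gamma<s$, growing replaces the smoothness $s$ by a weighted harmonic mean of $s$ and $\gamma$.

**AMS subject classifications:** Primary 62G08; secondary 62C20, 62L12.

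**Keywords:** Warped wavelets, vertical thresholding, tree approximation, early stopping, minimax lower bounds.

## 1. Introduction

The large wavelet coefficients of a spatially inhomogeneous signal tend to lie along branches of the dyadic tree. This is the basis of tree approximation [4, 10] and of vertical thresholding [2, 3]. Composing the wavelets with the design distribution function, as Kerkyacharian and Picard do [16], carries these methods over to irregular designs.

A tree can be selected in two directions. *Pruning* computes all $D$ coefficients and works upwards from the finest level [8, 12]. There are at most $4^k$ trees with $k$ nodes, so a penalty proportional to the size gives an estimation error of order $k/n$ [6]. *Growing* starts at the root and never computes most of the coefficients. Brutti [9, Section 2.2] describes a growing scheme for warped wavelets driven by the *residual* of a node, the energy of its whole subtree, and then thresholds the empirical residuals. In the noiseless case, Binev and DeVore [5] proved that a suitable use of residuals yields near-best trees.

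We ask how good a tree can be grown from *noisy* residuals, when the order of growth and the stopping rule are both arbitrary.

The closest work is on early stopping. Blanchard, Hoffmann and Reiß [7] study coefficients revealed in a fixed order, together with the residual. There a stopping rule that knows the smoothness is minimax, and the obstruction, of size $\sqrt D/n$, concerns adaptation. Miftachov and Reiß [18] compare an early-stopped regression tree with the best tree along its own growth path, with a remainder of order at least $n^{-1/2}$. These results do not say how good a growth path can be. Particular stopping rules for CART are studied in [20], and lower bounds for greedy splitting in high dimension are given in [19].

In Section 2 we find the minimax risk over all growing procedures, including its logarithmic factor. It is polynomially larger than the risk of pruning, even when the smoothness is known. We also construct an adaptive procedure whose remainder is $D^{1/3}/n$ up to logarithms. Section 3 discusses the scope of the results, and Section 4 contains the proofs.

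## 2. Growing Tree-Structured Warped Approximations

Let $G$ be a known continuous distribution function on $[0,1]$. Let $\{1\}\cup\{\psi_I\}$ be an orthonormal wavelet basis of $L^2[0,1]$, indexed by the dyadic intervals $I$. The warped system is orthonormal in $L^2(G)$, whose norm we denote by $\|\cdot\|$. We take $f$ to have mean zero, since estimating the mean costs only $1/n$, and write $f=\sum_I d_I\psi_I(G)$.

We work in the white noise model $dY=f\,dG+n^{-1/2}\,dW(G)$. The empirical coefficients are then
$$\hat d_I=d_I+n^{-1/2}\xi_I,\qquad \xi_I\ \text{i.i.d. } N(0,1).\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Theorem 2.4 and its proof, where they depend on the smoothness parameters.

### 2.1. Trees, Residuals and Growing Procedures

A node $I$ of length $2^{-\ell}$ has level $\ell(I)=\ell$. Inclusions between nodes allow equality. Fix a cutoff $J\ge1$, put $D=2^J$, and let $\mathcal T_J$ be the set of nodes of level less than $J$.

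A *tree* is a subset $T\subset\mathcal T_J$ closed under taking parents, and $|T|$ is its cardinality. Its *leaves* are the nodes of $\mathcal T_J\setminus T$ whose parent is in $T$. The only leaf of the empty tree is the root. Define
$$\hat\nu_I^2=\sum_{K\in\mathcal T_J,\ K\subset I}\hat d_K^2,\qquad \hat f_T=\sum_{I\in T}\hat d_I\psi_I(G),\qquad \sigma_k^2(f)=\min_{|T|\le k}\sum_{I\notin T}d_I^2 .$$
The last sum runs over all levels. Let $\Sigma_k=\{f:\sigma_k(f)=0\}$.

A **growing procedure** starts from the empty tree. When its current tree is $T$, it has seen $\hat d_I$ and $\hat\nu_I$ for $I\in T$, and $\hat\nu_I$ for the leaves of $T$. Using these values and independent randomization, it either adds one leaf or stops. Its final tree is $\hat T$ and its estimator is $\hat f_{\hat T}$.

This is the tree analogue of the residual filtration of [7]. It includes the largest-residual rule of [9]. It also includes thresholding of the $\hat\nu_I$, since residuals decrease along branches. For a concrete case, take $n=D$ design points at quantiles of $G$, standard Gaussian errors and the discrete Haar transform. Then (1) holds exactly, and $n\hat\nu_I^2$ is the residual sum of squares in the cell $I$. Growing procedures then include all top-down rules based on the means and impurities of the cells created so far.

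The residual of a node of level $\ell$ involves $B_\ell=D2^{-\ell}-1$ coefficients. We standardize it by
$$\tau_\ell=\sqrt{D2^{-\ell}},\qquad Z_I=\frac{n\hat\nu_I^2-B_{\ell(I)}}{\tau_{\ell(I)}} .$$
To *close* a tree is to add leaves with $Z_I\ge\kappa$ until none is left. Here $\kappa$ is an absolute constant, fixed in Section 4.1.

### 2.2. An Optimal Algorithm and a Universal One

For $1\le k\le D$ put
$$m(k)=\Big(\frac{k^2D}{\log(eD/k)}\Big)^{1/3}.$$
We have $m(k)\ge k$, and $2^{2/3}\le m(2k)/m(k)\le2$ when $2k\le D$.

The exponents have a simple explanation. Taking all nodes down to level $j$ costs about $2^j/n$. Closing this tree finds the squared coefficients that are well above $\tau_j/n$. Balancing $2^j$ with $k\tau_j$ gives $(k^2D)^{1/3}$.

The logarithm comes from the tree structure. An isolated deep coefficient uses up a long branch, so a tree can hold many deep coefficients only if they come in groups. It is enough to find one member of each group, and the algorithm of Table 1 does this by random probing.

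> **Table 1. Algorithm: growing by random probing**
>
> **Require:** an integer $1\le k\le D$.
>
> **Output:** a tree $\hat T_k$.
>
> **Setup:** If $D/k$ is less than a large absolute constant $x_0$, return $\mathcal T_J$. Otherwise put
> $$L=\lfloor\tfrac1{10}\log_2(D/k)\rfloor,\quad h=\lceil\tfrac32\log_2L\rceil,\quad j=\lceil\log_2(L\,m(k))\rceil,\quad\tau=\tau_j .$$
> To *fill* a node is to add all its descendants of level at most $j$. A *block* is a node of level $j-h-L$.
>
> **Generator:**
> 1. Keep all nodes of level at most $j-h$. On levels $j-h+1,\dots,j$, keep each child of a kept node independently with probability $2^{-2/3}$. Call this tree $T^\circ$.
> 2. For $0\le i\le h$, fill every $I\in T^\circ$ of level $j-i$ with $Z_I\ge24(i+1)$.
> 3. Close the tree.
> 4. Fill every block that contains a node $K$ of the current tree with $n\hat d_K^2\ge\tau$.
> 5. Close the tree and return it.

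**Theorem 2.1** *(Upper bound).* For all $f$ and $1\le k\le D$,
$$\mathbb E\|f-\hat f_{\hat T_k}\|^2\le C\Big(\sigma_k^2(f)+\frac{m(k)}n\Big).$$

No growing procedure does better.

**Theorem 2.2** *(Lower bound).* There are $c,C>0$ such that the following holds for $C\log D\le k\le D$ and every growing procedure.

(i) We have
$$\sup_{f\in\Sigma_k}\mathbb E\|f-\hat f_{\hat T}\|^2\ge c\,\frac{m(k)}n .$$

(ii) Let $M\ge k$ satisfy $M\log(eM/k)\le cD$, and suppose that $\mathbb E|\hat T|\le M$ for all $f\in\Sigma_k$. Then every estimator $\tilde f$ computed from the values seen by the procedure satisfies
$$\sup_{f\in\Sigma_k}\mathbb E\|f-\tilde f\|^2\ge c\,\frac kn\sqrt{\frac{D}{M\log(eM/k)}} .$$

Part (ii) covers growing followed by pruning or shrinkage. To reach the risk $O(k/n)$, such a method must visit at least of order $D/\log(eD/k)$ nodes.

The algorithm of Table 1 needs $k$. This requirement can be removed.

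**Theorem 2.3** *(A universal procedure).* There is a growing procedure, depending only on $n$ and $D$, such that for all $f$
$$\mathbb E\|f-\hat f_{\hat T}\|^2\le C\min_{1\le k\le D}\Big(\sigma_k^2(f)+\frac{m(k)}n\Big)+C\,\frac{D^{1/3}\log^{10}D}{n}.$$

Up to a constant, this procedure is minimax among growing procedures on every $\Sigma_k$ with $k\ge C\log^{16}D$. Its remainder is far below the $\sqrt D/n$ of rules that monitor the global residual. It gets there by estimating the missed energy along a few random branches. There is no conflict with [7], because the benchmark here is $m(k)/n$ and not $k/n$.

We finally turn to smoothness classes. Let $T(f,\lambda)$ consist of the nodes, of any level, with $|d_I|\ge\lambda$, together with their ancestors. Following [4, 10] and [9, Section 2.1], the unit ball $\mathcal F(s,\gamma)$ of $\mathcal A^\gamma\cap\mathcal B^s$ is defined by
$$\sum_{\ell(I)\ge j}d_I^2\le2^{-2\gamma j}\quad(j\ge0),\qquad |T(f,\lambda)|\le\lambda^{-p}\quad(\lambda>0),\qquad p=(s+\tfrac12)^{-1}.$$
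The warped Besov ball $\mathcal B^s_{q,\infty}$ is defined by $\sum_{\ell(I)=j}|d_I|^q\le2^{-jq(s+1/2-1/q)}$ for all $j$.

**Theorem 2.4** *(Exact rates of growing).*

(i) Let $0<\gamma<s$ and define $\bar s$ by $\dfrac1{\bar s}=\dfrac2{3s}+\dfrac1{3\gamma}$. As $n\to\infty$,
$$\inf_{J}\ \inf_{\text{growing}}\ \sup_{f\in\mathcal F(s,\gamma)}\mathbb E\|f-\hat f_{\hat T}\|^2\asymp\big(n\log^{1/3}n\big)^{-2\bar s/(2\bar s+1)} .$$

(ii) Let $D\asymp n$, $0<q<2$ and $1/q\le s\le1/q+1/2$. Then
$$\inf_{\text{growing}}\ \sup_{f\in\mathcal B^s_{q,\infty}}\mathbb E\|f-\hat f_{\hat T}\|^2\asymp n^{-2s/(2s+1/2+1/q)} .$$

In (i) we have $\gamma<\bar s<s$. Growing therefore lies strictly between truncation at a fixed level, with rate $n^{-2\gamma/(2\gamma+1)}$, and pruning, with rate $n^{-2s/(2s+1)}$. In (ii), the case $s=q=1$ corresponds to the smoothness of bounded variation and gives $n^{-4/7}$. The linear and unrestricted minimax rates there are $n^{-1/2}$ and $n^{-2/3}$ [13].

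## 3. Discussion

Theorem 2.2 of [9] states the rate $(\log n/n)^{2s/(2s+1)}$ on $\mathcal A^\gamma\cap\mathcal B^s$ for thresholding of subtree residuals. The proof of its key Lemma 4.1 treats a residual made of the two children only. Theorem 2.4 shows that, in model (1), the difference is essential: for $s>\gamma$, no choice of thresholds or cutoff gives that rate with subtree residuals. Thresholding the two-children residuals and then adding ancestors reads all the coefficients, so our lower bound does not apply to that rule.

Our results concern Gaussian noise of known level and a fixed dyadic master tree. We do not treat the non-Gaussian coefficients of a random design, or data-driven split points. The best cutoff in Theorem 2.4(i) depends on $s$ and $\gamma$, whereas Theorem 2.3 adapts for a given cutoff. In the remainder of Theorem 2.3, the power $D^{1/3}$ is necessary by Theorem 2.2, but the power of the logarithm has not been optimized.

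## 4. Proofs for Section 2

We rescale by putting $\theta_I=\sqrt n\,d_I$ and $y_I=\theta_I+\xi_I$. Unless stated otherwise, nodes range over $\mathcal T_J$. Put
$$R_I=\sum_{K\subset I}y_K^2,\qquad\mu_I=\sum_{K\subset I}\theta_K^2,\qquad b(T)=\sum_{K\notin T}\theta_K^2,\qquad b_k=\min_{|T|\le k}b(T).$$
Then $n\|f-\hat f_T\|^2$ is the sum of
$$b(T)+\sum_{I\in T}\xi_I^2\tag{2}$$
and of the energy beyond the cutoff, which equals $n\sigma_k^2(f)-b_k$ for every $k$. For random variables, $\|\cdot\|_r$ denotes the $L^r$ norm.

The moment generating function of $y_K^2$ gives
$$\log\mathbb Ee^{u(y_K^2-1)}\le2u^2+2u\theta_K^2\quad(0\le u\le\tfrac14),\qquad\log\mathbb Ee^{-u(y_K^2-1)}\le u^2-\tfrac13u\theta_K^2\quad(0\le u\le1).\tag{3}$$
Let $I$ have level $\ell$ and let $x\ge1$. The second bound with $u=1/\tau_\ell$ yields
$$\mathsf P(Z_I<x)\le\exp\Big(1+x-\frac{\mu_I}{3\tau_\ell}\Big),\qquad\text{hence}\qquad\mathsf P(Z_I<x)\le\frac{12x\tau_\ell}{\mu_I}.\tag{4}$$
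Indeed, the last bound is trivial unless $\mu_I\ge12x\tau_\ell$, and then the exponent is at most $-\mu_I/(6\tau_\ell)$.

### 4.1. Proof of Theorem 2.1

Let $\mathcal W=\{I:\mu_I>\tau_{\ell(I)}\}$. The first lemma controls the noise on all trees at once, by the counting argument of model selection [6].

**Lemma 4.1.** There are an absolute constant $C_0\ge1$ and, for each $\theta$, a random variable $\zeta\ge0$ with $\mathbb Ee^\zeta\le11$, such that for all trees $T$:

(a) $\sum_{I\in T}\xi_I^2\le C_0(|T|+\zeta)$ and $|T|\le C_0(\sum_{I\in T}\xi_I^2+\zeta)$;

(b) $|\sum_{I\notin T}\theta_I\xi_I|\le\frac14b(T)+C_0(|T|+\zeta)$;

(c) $\sum_{I\in\mathcal U}Z_I\le C_0(|T|+\zeta)$ for every $\mathcal U\subset T\setminus\mathcal W$.

Moreover, $\mathsf P(Z_I\ge x)\le e^{1-x/12}$ for $I\notin\mathcal W$.

We first use the lemma. Set $\kappa=2C_0$, and let $\overline S$ be the closure of a tree $S$. Applying (c) with $T=\overline S$ and $\mathcal U=\overline S\setminus(S\cup\mathcal W)$ gives $|\mathcal U|\le(|\overline S|+\zeta)/2$. Hence, for every $S$, even one that depends on the data,
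$$|\overline S|\le2|S|+2|\mathcal W|+\zeta.\tag{5}$$

Write $m=m(k)$ and $b=b_k$, and let $T^*$ attain $b_k$. By (2) and (a), it suffices to prove
$$\big\||\hat T_k|\big\|_2\le C(m+b),\qquad\mathbb E\,b(\hat T_k)\le C(m+b).\tag{6}$$
This is clear if $D/k<x_0$. Otherwise $\tau\asymp m/k\asymp(D/(kL))^{1/3}$. For $x_0$ large we therefore have $L\ge1$, $j<J$ and
$$k\tau\asymp m,\qquad2^{h+L}\le\min(\tau,2^j),\qquad L\le2^{2h/3}\le2L,\qquad D\,\mathsf P(\xi_I^2\ge\tau/4)^{1/2}\le k.\tag{7}$$

*Size.* The subtree of a node outside $T^*$ lies outside $T^*$. So at most $b/\tau_\ell$ nodes of level $\ell$ belong to $\mathcal W\setminus T^*$. Since $\sum_{\ell<J}\tau_\ell^{-1}\le3$,
$$|\mathcal W|\le k+3b.\tag{8}$$
Likewise, at most $k+4b/\tau$ nodes of $\mathcal W$ have level at most $j$.

In step 1, each node of level $j-h$ starts a supercritical Galton–Watson tree with mean offspring $2^{1/3}$. Its $u$-th generation has $L^2$ norm at most $C2^{u/3}$. Thus $\||T^\circ|\|_2\le C2^{j-2h/3}\le Cm$.

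In step 2, filling a node of level $j-i$ adds at most $2^{i+1}\le2\tau$ nodes. The nodes of $\mathcal W$ contribute at most $2k\tau+8b$. Any other node passes the test with probability at most $4^{-i}$, independently of $T^\circ$. By Minkowski's inequality, conditionally on $T^\circ$, these nodes contribute at most $2|T^\circ|$ in $L^2$.

In step 4, each filled block adds at most $2\tau$ nodes. It contains a node $K$ such that $K\in T^*$, or $K\notin T^*$ and $\theta_K^2\ge\tau/4$, or $\xi_K^2\ge\tau/4$. By (7), the number of such nodes has $L^2$ norm at most $2k+4b/\tau$.

Applying (5) and (8) to steps 3 and 5 proves the first half of (6).

*Bias.* Let $a\ge4$ be an absolute constant, fixed in Section 4.1.2. Call $K\in T^*$ a *spike* if $\ell(K)>j-h$ and $\theta_K^2\ge a\tau$. Nodes that are not spikes contribute at most $b+ak\tau$ to $b(\hat T_k)$.

For a spike $K$, let $E_K$ be the event that $y_K^2\ge\tau$ and that $Z_I\ge\kappa$ for all $I\supset K$ of level greater than $j$. Chebyshev's inequality and (4) give
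$$\mathsf P(E_K^c)\le\frac4{\theta_K^2}+\sum_{\ell>j}\frac{12\kappa\tau_\ell}{\theta_K^2}\le\frac{C_1\tau}{\theta_K^2},\tag{9}$$
where $C_1$ does not depend on $a$. Let $r(I)$ be the number of spikes $K\subset I$, and let $\eta(I)$ be the sum of their $\theta_K^2$. Let $F_Q$ be the event that the block $Q$ is filled in step 4.

**Lemma 4.2.** For every block $Q$ we have $\eta(Q)\,\mathsf P(F_Q^c)\le C\tau\,(L+r(Q))$.

On $F_Q\cap E_K$, a spike $K\subset Q$ belongs to $\hat T_k$. A block that contains a spike contains at least $L$ nodes of $T^*$, so there are at most $k/L$ such blocks. By (9) and Lemma 4.2, the expected energy of the missed spikes is at most $Ck\tau\le Cm$. This proves (6). ∎

#### 4.1.1. Proof of Lemma 4.1

Consider a family of random variables $X_\alpha$ with sizes $|\alpha|\in\mathbb N_0$. Suppose that at most $8^N$ of them have size $N$, and that $\mathbb Ee^{X_\alpha}\le e^{\omega|\alpha|}$. Then $\Xi=\sum_\alpha e^{X_\alpha-(\omega+3)|\alpha|}$ has mean at most $2$, and
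$$X_\alpha\le(\omega+3)|\alpha|+\log\Xi .$$
We apply this to five families, always with size $|T|$, and put $\zeta=\log(1+\Xi_1+\dots+\Xi_5)$.

For (a), use $\frac14\sum_T\xi_I^2$ with $\omega=1$, and $-\frac12(e^8-1)\sum_T\xi_I^2$ with $\omega=-4$. For (b), use $\pm\frac12\sum_{I\notin T}\theta_I\xi_I-\frac18b(T)$ with $\omega=0$.

For (c), index the family by the pairs $(T,\mathcal U)$ and write
$$\sum_{I\in\mathcal U}Z_I=\sum_Kw_K(y_K^2-1),\qquad w_K=\sum_{I\in\mathcal U,\ I\supset K}\tau_{\ell(I)}^{-1}\le3 .$$
We have
$$\sum_Kw_K^2\le2\sum_{I\in\mathcal U}\sum_{I'\supset I}\frac{\tau_{\ell(I)}}{\tau_{\ell(I')}}\le7|\mathcal U|,\qquad\sum_Kw_K\theta_K^2=\sum_{I\in\mathcal U}\frac{\mu_I}{\tau_{\ell(I)}}\le|\mathcal U| .$$
By (3), $\mathbb E\exp(\frac1{12}\sum_{\mathcal U}Z_I)\le e^{|\mathcal U|}$. This gives (c), with $\omega=1$. The case $|\mathcal U|=1$ gives the tail bound. ∎

#### 4.1.2. Proof of Lemma 4.2

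We use the weighted second moment method for percolation on trees [17]. Assume $\eta(Q)>0$.

Call a node $I\subset Q$ of level $j-i$, with $0\le i\le h$, *heavy* if
$$\eta(I)\ge a(i+1)2^{i/2}\tau .$$
Call it a *target* if it is heavy or is a spike. Every spike lies in a target, since a node of level $j$ that contains a spike is heavy. The maximal targets $H$ are therefore disjoint, and $\sum_H\eta(H)=\eta(Q)$.

For a heavy $H$ of level $j-i$, put $S_H=\{Z_H\ge24(i+1)\}\cap E_K$, where $K$ is a largest spike in $H$. For the other $H$, put $S_H=E_H$. In both cases,
$$\{H\in T^\circ\}\cap S_H\subset F_Q .$$
The events $S_H$ depend on disjoint subtrees. They are therefore independent of each other, and also of $T^\circ$.

By (4) and (9), $\mathsf P(S_H^c)\le(288+C_1)/a$. Choose $a$ so that this is at most $1/2$. If $H$ has level $j-h$, then it is heavy, and its largest spike has energy at least $\eta(H)/r(Q)$. In that case (4) and (9) also give
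$$\eta(H)\,\mathsf P(S_H^c)\le288(h+1)2^{h/2}\tau+C_1\tau\,r(Q)\le C\tau(L+r(Q)).\tag{10}$$

Let $\pi(I)=\mathsf P(I\in T^\circ)$. It equals $1$ on levels up to $j-h$. On level $j-i$, with $0\le i\le h$, we have $1/\pi(I)\le2L\,2^{-2i/3}$. The variable
$$X=\sum_H\eta(H)\,\frac{\mathbf 1\{H\in T^\circ\}\,\mathbf 1_{S_H}}{\pi(H)\,\mathsf P(S_H)}$$
has mean $\eta(Q)$ and vanishes on $F_Q^c$. We bound its variance.

If $H\ne H'$ have smallest common ancestor $I$, their terms have covariance $\eta(H)\eta(H')(1/\pi(I)-1)$. This is zero unless $\ell(I)>j-h$. In that case $I$ is not heavy, by maximality of $H$. So the covariances sum to at most
$$\sum_{i<h}2L\,2^{-2i/3}\cdot a(i+1)2^{i/2}\tau\cdot\eta(Q)\le CL\tau\,\eta(Q).$$

If $H$ has level $j-i$ with $i<h$, its parent is not heavy. Its term has variance at most
$$\frac{2\eta(H)^2}{\pi(H)}\le4L\,2^{-2i/3}\cdot a(i+2)2^{(i+1)/2}\tau\cdot\eta(H)\le CL\tau\,\eta(H).$$
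If $i=h$, the variance is at most $2\eta(H)^2\mathsf P(S_H^c)$, and (10) applies.

Altogether $\operatorname{Var}X\le C\tau(L+r(Q))\eta(Q)$. The lemma follows from $\mathsf P(F_Q^c)\le\operatorname{Var}X/\eta(Q)^2$. ∎

### 4.2. Proof of Theorem 2.2

We use a random signal on a tree, in the tradition of lower bounds for detection [1, 14]. The signal may well be detectable. What we must show is that it cannot be located.

Let $w\ge12$ be an absolute integer, fixed in Section 4.2.1. Take integers $v,t\ge0$ and $j$ with $v+wt\le j<J$, and a number $0<\mu\le\sqrt{B_j}/16$. Say that a node of level $j-wu$ has *order* $u$.

Define random *clusters* recursively. The cluster in a node of order $0$ is that node. For a node of order $u\ge1$, choose in each of its two children one of the $2^{w-1}$ nodes of order $u-1$, uniformly and independently. Then take the union of independent clusters in the two chosen nodes. A cluster of order $t$ has $2^t$ nodes, all of level $j$, and spans a subtree with at most $2w2^t$ nodes.

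Independently for each node $Q$ of level $v$, choose uniformly a node of order $t$ in $Q$, and a cluster $\mathcal S_Q$ in that node. Put $\theta_I=\pm\sqrt\mu$, with independent fair signs, on the union of the clusters. All other coefficients are zero. The signal is carried by a tree of size at most
$$2^v(j-v+1+2w2^t).\tag{11}$$
In this section, $\mathsf P$ and $\mathbb E$ include this prior.

**Lemma 4.3.** Let $V$ consist of the first $N$ nodes contained in $Q$ that a growing procedure adds, or of all of them if there are fewer. Then $\mathsf P(V\cap\mathcal S_Q\ne\emptyset)\le CN2^{t+v-j}$.

We first show that this suffices. Suppose that $\mathbb E|\hat T|\le c_12^{j-t}$, and take $N=\lfloor4c_12^{j-v-t}\rfloor$. For a small absolute $c_1\le1$, the probability in the lemma is at most $1/4$. The expected number of nodes $Q$ containing more than $N$ nodes of $\hat T$ is at most $\mathbb E|\hat T|/(N+1)\le2^v/4$. So on average at least $2^{v-1}$ clusters are disjoint from $\hat T$.

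Changing $(\theta_I,\xi_I)$ to $(-\theta_I,-\xi_I)$ preserves the joint law. On $\{I\notin\hat T\}$ it also preserves everything the procedure sees. Hence any estimator $\tilde\theta_I$ based on those values satisfies
$$\mathbb E(\tilde\theta_I-\theta_I)^2\ge\mathbb E\,\theta_I^2\mathbf 1\{I\notin\hat T\}.$$
We have proved that
$$\mathbb E|\hat T|\le c_12^{j-t}\quad\Longrightarrow\quad n\,\mathbb E\|f-\tilde f\|^2\ge2^{v+t-1}\mu.\tag{12}$$
When the hypothesis of (12) fails, we use (2), Lemma 4.1(a) and $\mathbb E\zeta\le3$. In all cases,
$$n\,\mathbb E\|f-\hat f_{\hat T}\|^2\ge\min\{c_12^{j-t}/C_0-3,\ 2^{v+t-1}\mu\}.\tag{13}$$

Given $k\le M$, put $\rho=\log(eM/k)$ and choose
$$t=\lceil\log_2\rho\rceil,\qquad j=\lceil\log_2(2^tM/c_1)\rceil,\qquad v=\lfloor\log_2(k2^{-t}/C_2)\rfloor,\tag{14}$$
where $C_2$ is a large constant. Then
$$C_2M/k\le2^{j-v},\qquad j-v\le\log_2(4C_2/c_1)+4\cdot2^t .$$
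Since $2^{wt}\le(2\rho)^w\le CM/k$, a large $C_2$ ensures that $v+wt\le j$ and that (11) is at most $k$. The assumptions $k\ge C\log D$ and $M\rho\le cD$ ensure that $v\ge0$ and $j<J$. So the prior is supported on $\Sigma_k$, and
$$c_12^{j-t}\ge M,\qquad2^{v+t}\asymp k,\qquad B_j\asymp D/(M\rho).$$
With $\mu=\sqrt{B_j}/16$, part (ii) follows from (12).

For (i), suppose first that $D/k$ exceeds a large constant, and take $M=m(k)$. Then $\rho\asymp\log(eD/k)$ and $M\rho\le cD$. Both terms in (13) are at least $c\,m(k)$.

If $D/k$ is bounded, then $m(k)\asymp k$. The class $\Sigma_k$ contains a linear space of dimension $\min(k,D-1)$. On that space, the minimax risk over all estimators is the dimension divided by $n$. ∎

#### 4.2.1. Proof of Lemma 4.3

Assume $N\ge1$. Condition on the randomization and on all data outside the subtree of $Q$. Then $V$ is the output of a growing procedure on that subtree. Let $\mathsf P_0$ be the law of the data in the subtree when its signal is zero. All norms below refer to $\mathsf P_0$.

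The main tool says that, in pure noise, a growing procedure cannot steer towards atypical subtrees.

**Lemma 4.4.** For each $A\subset Q$, let $\Psi_A\ge0$ be a function of $(y_K)_{K\subset A}$ with $\|\Psi_A\|_2\le1$. Then
$$\mathbb E_0\sum_{A\in V}\Psi_A\le C(1+\mathbb E_0|V|).$$

*Likelihood ratios.* Write $B=B_j$. For $I$ of level $j$, let $\Lambda_I$ be the likelihood ratio of the noncentral law $\chi^2_B(\mu)$ to $\chi^2_B$, evaluated at $R_I$. With $(x)_i$ denoting the rising factorial,
$$\Lambda_I=e^{-\mu/2}\sum_{i\ge0}\frac{(\mu R_I/4)^i}{i!\,(B/2)_i}\le\exp\Big(\frac{\mu}{2B}(R_I-B)\Big).$$
By (3), $\mathbb E_0\Lambda_I^8\le e^{1/8}$. Hence $\|\Lambda_I-1\|_8\le2$.

For $A$ of order $u\ge1$, let $\Lambda_A$ be the mean of $\prod_{I\in\mathcal S}\Lambda_I$ over the cluster $\mathcal S$ in $A$. Then $\Lambda_A=X_{A^-}X_{A^+}$, where $X_{A^\pm}$ is the average of $\Lambda_{A'}$ over the nodes $A'$ of order $u-1$ in the child $A^\pm$. All these variables have mean one.

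Let $\delta_u=\|\Lambda_A-1\|_8$ for $A$ of order $u$. By the Marcinkiewicz–Zygmund inequality, $\|X_{A^\pm}-1\|_8\le\varepsilon\delta_{u-1}$ with $\varepsilon=C2^{-w/2}$. By independence, $\delta_u\le2\varepsilon\delta_{u-1}+(\varepsilon\delta_{u-1})^2$. Fix $w\ge12$ such that $3\varepsilon\le2^{-w/3}$. Induction gives $\delta_u\le2(3\varepsilon)^u$, and so
$$\|X_{A^\pm}-1\|_8\le2^{-wu/3}.\tag{15}$$

*Change of measure.* Fix a value $S$ of $\mathcal S_Q$. Until the procedure adds a node of $S$, it sees only functions of $(R_I)_{I\in S}$ and of the data outside the subtrees of these nodes. So these variables determine the event $\{V\cap S\ne\emptyset\}$. Their likelihood ratio with respect to $\mathsf P_0$ is $\prod_{I\in S}\Lambda_I$.

Bound the indicator of the event by $|V\cap S|$ and average over $S$. Each node of level $j$ in $Q$ belongs to $\mathcal S_Q$ with probability $2^{t+v-j}$. Conditioning on this gives
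$$\mathsf P(V\cap\mathcal S_Q\ne\emptyset)\le2^{t+v-j}\ \mathbb E_0\sum_{I\in V,\ \ell(I)=j}\Lambda_IX_1(I)\cdots X_t(I).\tag{16}$$
Here $X_u(I)$ is the variable $X_{A^\pm}$ attached to the child, not containing $I$, of the ancestor $A$ of $I$ of order $u$. The factors in the product depend on disjoint subtrees and are independent.

*Localization.* Put $\Psi_{I,0}=\Lambda_I$ and, for $u\ge1$,
$$\Psi_{I,u}=\Lambda_IX_1(I)\cdots X_u(I)\,\mathbf 1\{X_u(I)>1+2^{-u}\}.$$
Consider the largest $u$, if any, for which the indicator equals one. Since $\prod_{u\ge1}(1+2^{-u})\le e$, the product in (16) is at most $e\sum_{u=0}^t\Psi_{I,u}$.

For $A$ of order $u\le t$, let $\Psi_A$ be the sum of $\Psi_{I,u}$ over the $2^{wu}$ nodes $I\subset A$ of level $j$. Put $\Psi_A=0$ for all other nodes. Each $\Psi_A$ depends only on the subtree of $A$. We have $x\mathbf 1\{x>1+2^{-u}\}\le2\cdot16^u(x-1)^4$, so (15) and independence give
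$$\|\Psi_A\|_2\le C\,2^{wu}\,16^u\,2^{-4wu/3}\le C .$$
Since $V$ contains the ancestors in $Q$ of each of its nodes, the sum in (16) is at most $e\sum_{A\in V}\Psi_A$. Lemma 4.4 bounds its expectation by $CN$. ∎

#### 4.2.2. Proof of Lemma 4.4

Put $\phi_A=\mathsf P_0(A\in V\mid R_A)$. The event $\{A\in V\}$ is determined by $R_A$ and the data outside the subtree of $A$. By independence, $\phi_A$ is therefore also its conditional probability given all the data in that subtree. This has two consequences. First,
$$\mathbb E_0\,\mathbf 1\{A\in V\}\Psi_A\le\|\phi_A\|_2 .$$
Second, for a child $A'$ of $A$,
$$\phi_{A'}\le\mathsf P_0(A\in V\mid R_{A'})=\mathcal E\phi_A,$$
where $\mathcal E$ denotes conditional expectation given $R_{A'}$, acting on functions of $R_A$.

The singular functions of $\mathcal E$ are Laguerre polynomials. This is classical (see [11]), and we recall the argument. Let $R_{A'}\sim\chi^2_B$, so that $R_A\sim\chi^2_{2B+1}$. Since $R_A-R_{A'}$ is independent of $R_{A'}$, the operator $\mathcal E$ maps $R_A^i$ to a monic polynomial of degree $i$ in $R_{A'}$. Since $R_{A'}/R_A$ is a beta variable independent of $R_A$, the adjoint maps $R_{A'}^i$ to $\beta_iR_A^i$, where
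$$\beta_i=\prod_{l=0}^{i-1}\frac{B+2l}{2B+1+2l}.$$
So the self-adjoint operator $\mathcal E^*\mathcal E$ is triangular on polynomials. The orthogonal polynomials in $R_A$, which are complete, are thus its eigenfunctions, with decreasing eigenvalues $\beta_i$. For all $B\ge1$,
$$\beta_3=\frac{B^3+6B^2+8B}{8B^3+36B^2+46B+15}\le\frac16 .$$

Let $\Pi$ be the orthogonal projection on polynomials of degree at most two in $R_A$. These are Gaussian polynomials of degree at most four, so hypercontractivity gives $\|\Pi\phi\|_4\le9\|\Pi\phi\|_2$ [15, Chapter 5]. Applying Hölder's inequality to $\|\Pi\phi\|_2^2=\mathbb E_0[\phi\,\Pi\phi]$ yields
$$\|\Pi\phi\|_2\le9\|\phi\|_{4/3}\le9\|\phi\|_1^{1/2}\|\phi\|_2^{1/2}.$$
As $6^{-1/2}<0.41$, it follows that
$$\|\phi_{A'}\|_2\le6^{-1/2}\|\phi_A\|_2+\|\Pi\phi_A\|_2\le0.45\,\|\phi_A\|_2+C\|\phi_A\|_1 .$$
Each node has at most two children, and $\|\phi_Q\|_2\le1$. Summing over the subtree gives
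$$\sum_A\|\phi_A\|_2\le1+0.9\sum_A\|\phi_A\|_2+C\,\mathbb E_0|V| ,$$
which proves the lemma. ∎

### 4.3. Proof of Theorem 2.3

We may assume that $D$ exceeds any given absolute constant, since otherwise we can return $\mathcal T_J$. In this section $k$ runs over powers of two.

*The procedure.* It grows several trees, each according to its own rule, and holds their union. This is allowed, because whatever one of them has seen has also been seen by the union.

Let $S_0$ be the closure of $\{I:\ell(I)\le J/3\}$. Draw $N=\lceil J^9D^{1/3}\rceil$ independent uniform points $U_i$ in $[0,1]$. Let $S_1$ be the closure of the tree of all nodes that contain some $U_i$.

Next, run the algorithm of Table 1 for all $k=1,2,4,\dots,D$ in parallel. Run $k$ makes its $u$-th addition at time $m(k)+u^2/m(k)$. For integers $t\ge0$, let $T_t$ be the union of $S_0$ and the nodes added by the runs up to time $t$. Then
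$$|T_t|\le|S_0|+\sum_{k:\ m(k)\le t}\sqrt{t\,m(k)}\le|S_0|+Ct,\qquad T_{2D}=\mathcal T_J .$$

For $k\le\sqrt D$ put $\lambda_k=m(k)/k$, so that $\lambda_k\ge D^{1/7}$. Let $\ell_k$ be the first level with $J^2\tau_{\ell_k}\le\lambda_k/4$. Then
$$2^{\ell_k}\le32J^4D/\lambda_k^2\le CJ^5m(k).$$
Let $K^{(k)}\supset K$ be the node of level $\min(\ell(K),\ell_k)$, and define
$$g_{k,t}(u)=\sum_{K\notin T_t,\ y_K^2\ge\lambda_k}y_K^2\,2^{\ell(K^{(k)})}\,\mathbf 1\{u\in K^{(k)}\},\qquad\Gamma_{k,t}=\int_0^1g_{k,t}=\sum_{K\notin T_t,\ y_K^2\ge\lambda_k}y_K^2 .$$
Let $\hat\Gamma_{k,t}$ be $N^{-1}\sum_ig_{k,t}(U_i)$, computed with the sum over $K$ restricted to $S_1$. Stop at the first time $\hat t$ at which
$$\sum_{K\notin T_t}y_K^2\le D+D^{3/5}+t\qquad\text{and}\qquad\hat\Gamma_{k,t}\le t+m(k)\ \text{ for all }k\le\sqrt D .\tag{17}$$
Both conditions are observable, and $\hat t\le2D$. The first is a discrepancy principle, as in [7, 18]. The final tree is $\hat T=S_1\cup T_{\hat t}$.

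*A good event.* By Gaussian tail bounds and (4), the following hold with probability at least $1-CD^{-2}$:

- $\xi_K^2\le D^{1/7}/4$ for all $K$;
- $|\sum_K\xi_K^2-D|\le D^{3/5}$;
- $Z_I\ge\kappa$ whenever $\mu_I\ge J^2\tau_{\ell(I)}$.

Assume these three properties. If $y_K^2\ge\lambda_k$, then $\frac14y_K^2\le\theta_K^2\le\frac94y_K^2$. So every $I\supset K$ of level at least $\ell_k$ has $Z_I\ge\kappa$, and a closed tree that contains $K^{(k)}$ also contains $K$.

Applied to $S_1$, this shows that the restriction to $S_1$ does not change $\hat\Gamma_{k,t}$. Applied to $S_0$, it shows that all nodes contributing to $g_{k,t}(u)$ lie in the leaf $I$ of $S_0$ that contains $u$. This leaf has $Z_I<\kappa$ and level greater than $J/3$, so $\mu_I\le J^2D^{1/3}$. Therefore
$$0\le g_{k,t}\le CJ^7D^{1/3}m(k).$$
The functions $g_{k,t}$ do not depend on the $U_i$. By Bernstein's inequality, each of the bounds
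$$|\hat\Gamma_{k,t}-\Gamma_{k,t}|\le\tfrac12\Gamma_{k,t}+m(k),\qquad k\le\sqrt D,\ t\le2D,$$
fails with conditional probability at most $2e^{-cJ^2}$. Let $\Omega$ be the event on which the three properties and all these bounds hold. Then $\mathsf P(\Omega^c)\le CD^{-2}$.

Since $S_0$ is closed, we always have $\sum_{K\notin S_0}y_K^2\le(1+\kappa)D$. So the loss (2) of $\hat T$ is at most $C(D+\sum_K\xi_K^2)$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C$ to its expectation.

*The risk on $\Omega$.* Let $k$ be the smallest power of two with $b_k\le m(k)$. For an integer $k'\ge k/2$ we have $m(k)\le2m(k')$. For $k'<k/2$ we have $b_{k'}\ge b_{k/2}>m(k)/2$. Hence
$$m(k)\le2\min_{k'}\{b_{k'}+m(k')\}.\tag{18}$$
Put $b^*=b(\hat T_k)$ and $t^*=\lceil m(k)+|\hat T_k|^2/m(k)\rceil$, so that $t^*\ge|\hat T_k|$. By (6), $\mathbb E(b^*+t^*)\le Cm(k)$.

By Lemma 4.1(a) and (b), on $\Omega$ every tree $T$ satisfies
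$$\Big|\sum_{K\notin T}y_K^2-D-b(T)\Big|\le\tfrac12b(T)+D^{3/5}+3C_0(|T|+\zeta).\tag{19}$$
For $t\ge t^*$ we have $T_t\supset\hat T_k$, so $\hat\Gamma_{k',t}\le6b^*+m(k')$ for all $k'\le\sqrt D$. Together with (19) for $\hat T_k$, this gives
$$\hat t\le C(t^*+b^*+\zeta).$$

It remains to bound the bias at time $\hat t$. Suppose that $k\le\sqrt D$. Split the nodes of a tree attaining $b_k$ according to whether $y_K^2\ge\lambda_k$. With (17), this gives
$$b(T_{\hat t})\le b_k+\tfrac94(k\lambda_k+\Gamma_{k,\hat t})\le C(m(k)+\hat t).$$
Suppose instead that $k>\sqrt D$. Then $m(k)\ge D^{3/5}$, and (17) and (19) give
$$b(T_{\hat t})\le C(m(k)+\hat t+|S_0|+\zeta).$$

Finally, (5) and (8) give $|S_0|+|S_1|\le C(NJ+m(k)+\zeta)$. By Lemma 4.1(a), the expectation of (2) is at most $C(m(k)+NJ)$. The theorem follows from (18). ∎

### 4.4. Proof of Theorem 2.4

In each part, $\epsilon$ denotes the claimed rate, $n$ is large, and $\delta>0$ is a small constant.

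*Part (i).* Take $k\asymp\epsilon^{-1/(2s)}$ and $2^{J^*}\asymp\epsilon^{-1/(2\gamma)}$. Let $M$ be the value of $m(k)$ for the cutoff $J^*$. Since $\gamma<s$, we have $\log(2^{J^*}/k)\asymp\log n$. Hence
$$M\asymp\epsilon^{-1/(2\bar s)}(\log n)^{-1/3}\asymp n\epsilon .$$

Let $f\in\mathcal F(s,\gamma)$ and $\lambda=k^{-1/p}$. Then $|T(f,\lambda)|\le k$, and
$$\sum_{|d_I|<\lambda}d_I^2\le\sum_{i\ge0}(2^{-i}\lambda)^2(2^{-i-1}\lambda)^{-p}\le Ck^{-2s}.$$
With the cutoff $J^*$, this gives $\sigma_k^2(f)\le Ck^{-2s}+2^{-2\gamma J^*}\le C\epsilon$. Theorem 2.1 yields the upper bound.

For the lower bound, suppose first that $J\le J^*$. The function $2^{-\gamma J^*}\psi_I(G)$, with $\ell(I)=J^*$, belongs to $\mathcal F(s,\gamma)$. It is orthogonal to every $\hat f_T$, so the risk is at least $c\epsilon$.

Suppose now that $J>J^*$. Use the prior of Section 4.2 with the parameters (14) and $\mu=\delta M/k$. This is admissible, because $j<J^*$ and $\sqrt{B_j}\ge2^{(J^*-j)/2}\ge cM/k$. Every signal in its support is carried by a tree with at most $k$ nodes, and satisfies
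$$\max_Id_I^2\le C\delta k^{-2/p},\qquad\|f\|^2\le C\delta\,2^{-2\gamma J^*}.$$
It therefore lies in $\mathcal F(s,\gamma)$. By (13), the risk is at least $cM/n\asymp\epsilon$.

*Part (ii).* Put $s'=s+1/2-1/q$, so that $s'\ge1/2$. Take $2^j\asymp n\epsilon$ and $\tau=\tau_j\asymp\epsilon^{-1/2}$. The definition of $\epsilon$ gives
$$\tau^{1-q/2}\,n^{q/2}\,2^{-jqs'}\asymp2^j.\tag{20}$$

Let $\hat T$ be the closure of $\{I:\ell(I)\le j\}$, and put $\Phi=\sum_{\ell(K)>j}\min(\theta_K^2,\tau)$. As in (9), we have $\mathsf P(K\notin\hat T)\le C\tau/\theta_K^2$, so $\mathbb E\,b(\hat T)\le C\Phi$. On a level $\ell>j$, at most $\Phi/\tau_\ell$ nodes belong to $\mathcal W$. So (5) gives $\mathbb E|\hat T|\le C(2^j+\Phi)$.

On the Besov ball, the inequality $\min(\theta^2,\tau)\le\tau^{1-q/2}|\theta|^q$ and (20) give $\Phi\le C2^j$. The energy of $f$ beyond the cutoff is at most $CD^{-2s'}\le C/n$. With (2) and Lemma 4.1(a), this proves the upper bound.

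For the lower bound, use the prior with $t=0$, $\mu=\delta\tau$ and $2^v\asymp2^j/\tau\asymp n\epsilon^{3/2}$. We can take $0\le v\le j$, because $s\le1/q+1/2$ means that $\epsilon\ge n^{-2/3}$. By (20), $2^v(\mu/n)^{q/2}\le2^{-jqs'}$ for small $\delta$. So the prior is supported on the Besov ball, and (13) shows that the risk is at least $c2^j/n\asymp\epsilon$. ∎
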